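\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\def\Tr{\operatorname{Tr}}
\def\supp{\operatorname{supp}}
\def\ran{\operatorname{ran}}
\def\spn{\operatorname{span}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\VV}{\mathbb{V}}
\numberwithin{equation}{section}

\begin{document}

\title{Zero-error quantum reading capacity:\\Coding theorem and exact formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum reading, a message is stored in a sequence of quantum channels drawn from a memory cell. The reader calls each channel once, in order, and may act arbitrarily between calls. Das and Wilde defined the zero-error capacity of this task and gave a cell for which adaptive operations raise it from zero to at least one half. We prove a zero-error coding theorem for every finite cell of finite-dimensional channels. The capacity equals the regularized logarithm of the semidefinite packing number of the reader's output states, optimized over strategies and over sets of words that can be perfectly distinguished two at a time from finitely many repetitions. If any two channels of the cell can be so distinguished, the restriction on the words disappears. Under this assumption we obtain a single-letter formula for jointly classical--quantum cells. For classical cells it is Shannon's formula for zero-error capacity with feedback, although nothing is fed back to the encoder. We also show that the zero-error and ordinary reading capacities coincide for finite groups of unitaries and for finite unitary one-designs. Finally, we determine the zero-error capacity of a family of binary cells for which it approaches one bit, while the non-adaptive zero-error capacity is zero.
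\end{abstract}

\section{Introduction}

A basic question of information theory is how much rate must be given up when errors are forbidden altogether. For a classical channel the answer is the Shannon capacity of a graph \cite{Sha56}, which is notoriously hard to evaluate. The problem becomes tractable when the parties receive help. With noiseless feedback, the zero-error capacity, if positive, is the logarithm of a fractional packing number \cite{Sha56}. Elias showed that the same rate is attained when the decoder may output a list \cite{Eli88}.

For a classical--quantum channel, the corresponding quantity is the semidefinite packing number $A$. Duan and Winter proved that $\log A$ is the zero-error capacity assisted by no-signalling correlations \cite{DuW16}. It is also the rate at which Dalai's sphere-packing bound diverges \cite{Dal13}, and it appears in the study of quantum feedback \cite{DSW16}. Dalai, Girardi, and Lami recently showed that the theorem of Elias fails in this setting: there are pure-state channels for which zero-error list codes do not reach $\log A$ \cite{DGL26}.

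Quantum reading \cite{BRV00,Pir11,PLG11} is a different communication model. The encoder writes a word in an alphabet of quantum channels, called a memory cell, and the reader probes these channels later. Das and Wilde \cite{DW19} observed that the reader holds both ends of every channel, so that adaptive operations belong in the definition of the capacity. They also introduced the zero-error reading capacity. Using a pair of channels from \cite{HHLW10}, they showed that it can be at least $1/2$ when its non-adaptive counterpart is zero. That scheme stores each bit twice and then distinguishes the two channels. Later work has given further bounds for vanishing error \cite{WBHK20,SHW26}. In particular, a result of Pascual Abraldes and Winter, reproved in \cite{SHW26}, states that adaptivity does not increase the ordinary capacity of jointly classical--quantum cells. We know of no earlier zero-error coding theorem for adaptive reading.

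In this paper we prove such a theorem for all finite cells of finite-dimensional channels. A zero-error code meets two evident conditions: its words can be perfectly distinguished two at a time, and its output states have a large packing number. Theorem~\ref{thm:main} states that these conditions determine the capacity. The strategy that produces a large packing number need not distinguish a single pair of words, and the pairwise tests may be arbitrarily slow and mutually incompatible.

The general formula is regularized, but it has exact consequences. Call a cell \emph{pairwise discernible} if any two of its channels can be perfectly distinguished with finitely many calls.
\begin{enumerate}
\item For a pairwise discernible, jointly classical--quantum cell, the zero-error reading capacity is $\max_z\log A_z$, where $A_z$ is the packing number of the outputs for the probe $z$ (Corollary~\ref{cor:cq}). An unassisted reader therefore attains the no-signalling-assisted rate of the best induced channel. For classical cells this is Shannon's feedback rate, and it can exceed the non-adaptive zero-error capacity by an arbitrarily large factor.
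\item For a finite group of unitaries or a finite unitary one-design, the zero-error capacity equals the ordinary reading capacity (Theorem~\ref{thm:unitary}).
\item For $0<\beta\leq\sqrt2-1$, a binary cell of the type used in \cite{HHLW10,DW19} has zero-error capacity exactly $1-\log(1+\beta)$ and non-adaptive zero-error capacity zero (Theorem~\ref{thm:binary}). As $\beta\to0$, the gap tends to the largest that a binary cell allows.
\end{enumerate}

The main idea is easiest to describe for a classical cell. After reading some blocks, the reader has a short list of candidates for their contents. With feedback, a few questions to the encoder would settle the matter \cite{Eli88,Orl90}. Here there is nobody to ask. We instead impose one parity check on the blocks, built from a Sidon set. Two candidates with different partial syndromes can then reach the same partial syndrome through only one pair $\{a,b\}$ of values of the next block. The reader computes this pair \emph{before} reading that block, and spends a bounded number of its cells testing $a$ against $b$.

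In the quantum case, short exact lists are unavailable by \cite{DGL26}. We show that at rates below $\log A$ the outputs are still contained exactly in sums of almost orthogonal subspaces, each carrying a short list. A measurement then moves every remaining overlap into an outcome that is followed by the appropriate test. A random linear change of the syndrome between blocks ensures that the measurement operators are positive.

Section~\ref{sec:prelim} fixes notation and definitions. Section~\ref{sec:coding} states and proves the coding theorem. Section~\ref{sec:switched} gives a converse bound and the single-letter formula, and Section~\ref{sec:examples} treats classical, unitary, and binary examples. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

All alphabets are finite and all Hilbert spaces are finite dimensional. Logarithms are to base two, $h_2$ is the binary entropy, $[n]:=\{1,\ldots,n\}$, and $\|\cdot\|$ is the operator norm. The projector onto the support of $\rho\geq0$ is $\Pi_\rho$. For a unit vector $|\psi\rangle$ we write $\psi:=|\psi\rangle\langle\psi|$. We often use that an $n$-element set has at most $2^{nh_2(\varepsilon)}$ subsets of size at most $\varepsilon n$, for $\varepsilon\leq1/2$.

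\subsection{Memory cells and zero-error reading protocols}

We follow the model of \cite{DW19}. A \emph{memory cell} is a family $\mc S=\{\mc N^x_{B'\to B}\}_{x\in\mc X}$ of quantum channels. A \emph{strategy} $\mc J$ with $m$ calls consists of a state $\rho_{R_1B'_1}$, channels $\mc A^i_{R_iB_i\to R_{i+1}B'_{i+1}}$ for $i<m$, and a final channel $\mc A^m$ acting on $R_mB_m$. On the word $w\in\mc X^m$ it produces
\begin{equation}
\rho^{\mc J}_w:=(\mc A^m\circ\mc N^{w_m}\circ\cdots\circ\mc A^1\circ\mc N^{w_1})(\rho_{R_1B'_1}).
\end{equation}
A \emph{non-adaptive} strategy applies $\mc N^{w_1}\otimes\cdots\otimes\mc N^{w_m}$ to a fixed state $\rho_{RB'^m}$.

\begin{definition}[Zero-error reading capacity \cite{DW19}]
A set $\mc C\subseteq\mc X^m$ is a zero-error code if the states $\rho^{\mc J}_w$, $w\in\mc C$, are mutually orthogonal for some strategy $\mc J$. The zero-error reading capacity $\mc Z(\mc S)$ is the supremum of $\frac1m\log|\mc C|$ over all $m$ and all such codes. Allowing only non-adaptive strategies defines $\mc Z_{\mathrm{na}}(\mc S)$.
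\end{definition}

The ordinary reading capacity $C(\mc S)$ is the supremum of the rates at which the average error probability can be made to vanish as $m\to\infty$. Concatenating codes shows that $\mc Z(\mc S)\leq C(\mc S)$.

\subsection{Supports and the packing number}

For $\rho,\sigma\geq0$, let
\begin{equation}
\Q(\rho\Vert\sigma):=\Tr\{\Pi_\rho\sigma\}.
\end{equation}
This quantity is additive on direct sums and multiplicative on tensor products. It does not decrease when $\sigma$ or the support of $\rho$ is enlarged. It also obeys the data-processing inequality
\begin{equation}\label{eq:dp}
\Q(\mc E(\rho)\Vert\mc E(\sigma))\geq\Q(\rho\Vert\sigma)
\end{equation}
for every channel $\mc E$. Indeed, $X:=\mc E^\dag(\Pi_{\mc E(\rho)})$ satisfies $0\leq X\leq I$ and $\Tr\{(I-X)\rho\}=0$, and hence $X\geq\Pi_\rho$.

\begin{definition}[Semidefinite packing number \cite{DuW16}]
The packing number $A$ of a family $\{\Pi_y\}_{y\in\mc Y}$ of non-zero projectors is given by
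\begin{equation}\label{eq:packing}
\frac1A=\min_p\Big\|\sum_yp(y)\Pi_y\Big\|=\max_\sigma\min_y\Tr\{\Pi_y\sigma\},
\end{equation}
where $p$ is a probability distribution and $\sigma$ is a state. The packing number $A(\{\rho_y\}_y)$ of a family of states is that of their support projectors.
\end{definition}

The second equality is the minimax theorem. Both expressions are semidefinite programs, and for commuting projectors $A$ is Shannon's fractional packing number.

\subsection{Discernible words}

\begin{definition}[Discernibility]
Two words $y,y'\in\mc X^m$ are discernible if, for some $r$, their $r$-fold repetitions have orthogonal outputs under some strategy. A set of words is pairwise discernible if any two distinct members are discernible. A cell is pairwise discernible if its alphabet is.
\end{definition}

The strategy may depend on the pair. If the cell is pairwise discernible, then so is $\mc X^m$, because the reader can use one position at which two words differ and ignore the rest.

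Duan, Feng, and Ying \cite{DFY09} characterized discernible letters. Channels with Kraus operators $\{K_i\}$ and $\{K'_j\}$ are discernible if and only if $I\notin\spn\{K_i^\dag K'_j\}$ and some input, possibly entangled with a reference, gives outputs whose supports intersect trivially. We use only the earlier special case that any two distinct unitary channels are discernible \cite{Aci01,DPP01}.

\section{A coding theorem for zero-error reading}\label{sec:coding}

This section is devoted to the following result.

\begin{theorem}\label{thm:main}
For every finite memory cell $\mc S$ of finite-dimensional channels,
\begin{equation}\label{eq:main}
\mc Z(\mc S)=\sup_{m,\mc J,\mc Y}\ \frac1m\log A\big(\{\rho^{\mc J}_y\}_{y\in\mc Y}\big),
\end{equation}
where $\mc J$ is a strategy with $m$ calls and $\mc Y\subseteq\mc X^m$ is a non-empty, pairwise discernible set. If $\mc S$ is pairwise discernible, one may take $\mc Y=\mc X^m$. In that case every probe state $\rho_{RB'}$ gives the bound
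\begin{equation}\label{eq:oneletter}
\mc Z(\mc S)\geq\log A\big(\{\mc N^x(\rho_{RB'})\}_{x\in\mc X}\big).
\end{equation}
\end{theorem}

\begin{remark}
If $B'$ is one dimensional, discernibility means orthogonality, and $\mc Z(\mc S)$ is the logarithm of the Shannon capacity of a graph. A single-letter formula for all cells would thus solve that problem as well.
\end{remark}

\begin{remark}
Suppose that a code $\mc C$ can be decoded without error to lists of size $L$. Its support projectors then sum to at most $LI$ \cite[proof of Theorem~1]{DGL26}, so that $A\geq|\mc C|/L$. By Theorem~\ref{thm:main}, lists of subexponential size do not increase the zero-error capacity of a pairwise discernible cell.
\end{remark}

We prepare the proof with two lemmas.

\subsection{List systems}

\begin{definition}[List system]
Let $\{S_u\}_{u\in\mc U}$ be subspaces of a Hilbert space $\mc H$. A list system for them is a finite family of non-zero subspaces $E_i\subseteq\mc H$, with non-empty lists $\Lambda_i\subseteq\mc U$, such that
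\begin{equation}\label{eq:cover}
S_u\subseteq\sum_{i:\,u\in\Lambda_i}E_i\qquad\text{for all }u\in\mc U.
\end{equation}
Let $W:\bigoplus_iE_i\to\mc H$ be the map that adds the components of a vector in the external direct sum. The Gram operator of the system is $G:=W^\dag W$. Its list size is $\max_i|\Lambda_i|$, its dimension is $\sum_i\dim E_i$, and its defect is $\|G-I\|$.
\end{definition}

The diagonal blocks of $G$ are identities, and $G_{ii'}=0$ if and only if $E_i\perp E_{i'}$. Deleting members does not increase the defect. If the defect is less than one, then $W$ is injective and the dimension is at most $\dim\mc H$. A system with zero defect is a zero-error list decoder. It is essential below that \eqref{eq:cover} is exact even when the defect is positive.

For projectors $P=(P_1,\ldots,P_n)$ on $\mc H$ and $r\geq0$, define the projector onto a Hamming ball by
\begin{equation}
\Ball_r(P):=\sum_{F\subseteq[n]:\,|F|\leq r}\ \bigotimes_{i\in F}(I-P_i)\otimes\bigotimes_{i\notin F}P_i.
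\end{equation}
Its range is the sum of the spaces $\mc H^{\otimes F}\otimes\bigotimes_{i\notin F}\ran P_i$ with $|F|\leq r$. It therefore increases with $r$ and with each $P_i$. Given projectors $\{\Pi_y\}_{y\in\mc Y}$ and $a\in\mc Y^n$, we abbreviate $\Ball_r(a):=\Ball_r(\Pi_{a_1},\ldots,\Pi_{a_n})$.

\begin{lemma}\label{lem:block}
Let $\{\Pi_y\}_{y\in\mc Y}$ be non-zero projectors with packing number $A$, and let $0<R<\log A$. There are $\varepsilon,c>0$ and $L\in\mathbb N$ such that the following holds for all large $n$, with $M:=2^{\lfloor nR\rfloor}$. There is a set $\mc C\subseteq\mc Y^n$ with $M/2\leq|\mc C|\leq M$ and minimum Hamming distance greater than $\varepsilon n$, for which the subspaces $\ran\Ball_{\varepsilon n}(a)$, $a\in\mc C$, have a list system of list size at most $L$ and defect at most $2^{-cn}$.
\end{lemma}

\begin{proof}
Let $d$ be the dimension of the space on which the $\Pi_y$ act, and let $p$ attain the minimum in \eqref{eq:packing}. Fix $\varepsilon_*\in(0,1/2)$ and then $L\geq1$ such that
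\begin{equation}
\delta:=(1-\varepsilon_*)\log A-h_2(\varepsilon_*)-R>0,\qquad \delta(L+1)>\log d.
\end{equation}
Draw words $Y_1,\ldots,Y_M$ independently from $p^{\otimes n}$, and put $T_a:=\Ball_{\varepsilon_*n}(Y_a)$ for $a\in[M]$. Bounding each factor $I-P_i$ by $I$ shows that $t:=\|\E T_a\|$ satisfies
\begin{equation}\label{eq:sparse}
Mt\leq M\,2^{nh_2(\varepsilon_*)}A^{-(1-\varepsilon_*)n}\leq2^{-\delta n}.
\end{equation}

\emph{Step 1: distances and large intersections.} Since $\max_yp(y)\leq1/A$, the same estimate shows that a given word is within distance $\varepsilon_*n$ of some other word with probability at most $2^{-\delta n}$. Hence, with probability tending to one,
\begin{itemize}
\item[(a)] at most $M/2$ of the words have another word within distance $\varepsilon_*n$.
\end{itemize}
If $a_0,\ldots,a_L$ are distinct and the ranges of $T_{a_0},\ldots,T_{a_L}$ share a unit vector, then the positive operator $T_{a_0}\cdots T_{a_{L-1}}T_{a_L}T_{a_{L-1}}\cdots T_{a_0}$ has trace at least one. Averaging from the middle outwards bounds its expected trace by $d^nt^{L+1}$. Since $d^n(Mt)^{L+1}\to0$, with probability tending to one,
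\begin{itemize}
\item[(b)] the ranges of any $L+1$ of the $T_a$ intersect trivially.
\end{itemize}

\emph{Step 2: balls around intersections.} Let $P$ and $P'$ each project onto an intersection of some of the spaces $\ran\Pi_y$, and let $O$ project onto $\ran P\cap\ran P'$. The projectors $P-O$ and $P'-O$ have trivially intersecting ranges. There are finitely many such pairs, so some $\theta\in(0,1)$ satisfies
\begin{equation}\label{eq:angle}
\|(P-O)(P'-O)\|\leq\theta
\end{equation}
for all of them. Choose $\kappa\in(0,1/2)$ with $2^{2h_2(\kappa)}\theta^{1-2\kappa}\leq\theta^{1/2}$. Set $\varepsilon_j:=\varepsilon_*\kappa^{2L-j}$ for $j\in[2L]$, and $\varepsilon:=\varepsilon_1$.

For $J\subseteq[M]$ with $1\leq|J|\leq2L$, let $P^J_i$ project onto $\bigcap_{a\in J}\ran\Pi_{Y_{a,i}}$, and define
\begin{equation}
N_J:=\Ball_{\varepsilon_{|J|}n}(P^J_1,\ldots,P^J_n).
\end{equation}
The projector $N_J$ depends only on the words indexed by $J$. It satisfies $N_J\leq T_a$ for $a\in J$, and it commutes with $N_K$ whenever $J\subseteq K$. Let $\Gamma$ be the Hermitian block operator with blocks
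\begin{equation}
\Gamma_{JJ'}:=N_J(I-N_{J\cup J'})N_{J'},\qquad1\leq|J|,|J'|\leq L.
\end{equation}
We claim that, for every choice of the words,
\begin{equation}\label{eq:entry}
\|\Gamma_{JJ'}\|\leq\theta^{\varepsilon n/2}=:2^{-\gamma n}.
\end{equation}

If one of $J,J'$ contains the other, the block is zero. Otherwise $j:=|J\cup J'|$ exceeds both $|J|$ and $|J'|$. Write $O_i:=P^{J\cup J'}_i$ and $O_F:=\bigotimes_{i\in F}(I-O_i)\otimes\bigotimes_{i\notin F}O_i$. The $O_F$ are mutually orthogonal and commute with $N_J$ and $N_{J'}$. Thus $\Gamma_{JJ'}$ is the direct sum of the operators $(N_JO_F)(N_{J'}O_F)$ over $|F|>\varepsilon_jn$. Moreover,
\begin{equation}
N_JO_F=\sum_{D\subseteq F:\,|D|\leq\varepsilon_{|J|}n}\ \bigotimes_{i\in D}(I-P_i^J)\otimes\bigotimes_{i\in F\setminus D}(P^J_i-O_i)\otimes\bigotimes_{i\notin F}O_i,
\end{equation}
and likewise for $J'$. Every set $D$ in these sums has size at most $\kappa|F|$. The product of the two sums therefore has at most $2^{2h_2(\kappa)|F|}$ terms, and each has norm at most $\theta^{(1-2\kappa)|F|}$ by \eqref{eq:angle}. Its norm is at most $\theta^{|F|/2}$, which proves \eqref{eq:entry}.

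\emph{Step 3: the norm of $\Gamma$.} We first show that
\begin{equation}\label{eq:chain}
\|\E\,N_{K_1}\cdots N_{K_s}\|\leq t^{|K_1\cup\cdots\cup K_s|}
\end{equation}
for any index sets $K_1,\ldots,K_s$. The argument is a row--column factorization of the kind used for operator Khintchine inequalities \cite{Buc01}. For each index $a$ in the union, introduce a register with basis $\{|w\rangle\}_{w\in\mc Y^n}$ and the operator
\begin{equation}
V_a:=\sum_w\sqrt{p^{\otimes n}(w)}\ \Ball_{\varepsilon_*n}(w)\otimes|w\rangle_a,
\end{equation}
which creates that register and has $\|V_a\|^2=t$. Replace each $N_K$ by the projector that applies $N_K$ controlled on the words in the registers $a\in K$. Insert $V_a$ immediately to the right of the rightmost factor involving $a$, and $V_a^\dag$ immediately to the left of the leftmost one. The inserted ball projectors are absorbed, because $N_KT_a=T_aN_K=N_K$ for $a\in K$. The resulting product therefore equals the expectation in \eqref{eq:chain}, and submultiplicativity of the norm gives the bound.

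For a fixed integer $q$, expand
\begin{equation}
\E\Tr\{\Gamma^{2q}\}=\sum_{J_1,\ldots,J_{2q}}\E\Tr\{\Gamma_{J_1J_2}\Gamma_{J_2J_3}\cdots\Gamma_{J_{2q}J_1}\}.
\end{equation}
Let $v\leq2qL$ be the size of $J_1\cup\cdots\cup J_{2q}$. There are $O(M^v)$ terms with a given $v$, with a constant depending only on $q$ and $L$. Each has modulus at most
\begin{equation}
d^n\min\{2^{-2q\gamma n},\ 2^{2q}t^v\}.
\end{equation}
The first bound follows from \eqref{eq:entry}. The second follows from \eqref{eq:chain} after expanding the $2q$ factors $I-N_{J\cup J'}$. We use the first when $v\leq q\gamma/R$, and the second, with \eqref{eq:sparse}, otherwise. With $c:=\frac{\gamma}{4}\min\{1,\delta/R\}$, this gives
\begin{equation}
\E\Tr\{\Gamma^{2q}\}=O(d^n2^{-4qcn}).
\end{equation}
Take $q$ with $2qc>\log d$. By Markov's inequality, with probability tending to one,
\begin{itemize}
\item[(c)] $\|\Gamma\|\leq2^{-cn}$.
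\end{itemize}

\emph{Step 4: the list system.} Fix words satisfying (a), (b), and (c). By (b), $N_K=0$ for $|K|>L$. For $1\leq|J|\leq L$, define
\begin{equation}
E_J:=\{|\phi\rangle\in\ran N_J:\ N_K|\phi\rangle=0\text{ for all }K\supsetneq J\text{ with }|K|\leq2L\}.
\end{equation}
Each such $N_K$ commutes with $N_J$, so the orthogonal complement of $E_J$ in $\ran N_J$ is $\sum_{K\supsetneq J}\ran(N_KN_J)$. Downward induction on $|J|$ gives $\ran N_J\subseteq\sum_{K\supseteq J,\,|K|\leq L}E_K$. In particular,
\begin{equation}
\ran\Ball_{\varepsilon n}(Y_a)=\ran N_{\{a\}}\subseteq\sum_{J\ni a}E_J.
\end{equation}
Let $J\neq J'$, $|\phi\rangle\in E_J$, and $|\phi'\rangle\in E_{J'}$. The set $J\cup J'$ strictly contains $J$ or $J'$, so $N_{J\cup J'}$ annihilates at least one of the two vectors. Hence $\langle\phi|\phi'\rangle=\langle\phi|\Gamma_{JJ'}|\phi'\rangle$. Thus $G-I$ is a compression of $\Gamma$ and has norm at most $2^{-cn}$.

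Let $\mc C$ consist of the words that have no other word within distance $\varepsilon_*n$. Give $E_J$ the list of those words of $\mc C$ whose index lies in $J$, and delete the members with a zero subspace or an empty list. This is the required list system.
\end{proof}

\subsection{Random relabeling}

Setting some blocks of an operator to zero can increase its norm greatly. The next lemma controls this effect when the choice of blocks is determined by labels that have undergone a random linear map. Its constant does not depend on the size of the label space.

\begin{lemma}\label{lem:relabel}
For all $\ell,q\in\mathbb N$ there is a constant $C_{\ell,q}$ with the following property. Let $\VV$ be a finite vector space over $\mathbb F_2$, and let $f:\VV^\ell\times\VV^\ell\to\{0,1\}$ be symmetric. Let $X=(X_{ii'})$ be a Hermitian block operator on a space of dimension $D$, and give each index $i$ a label $\sigma_i\in\VV^\ell$. For $g\in\mathrm{GL}(\VV)$, acting entrywise on labels, put $X^g_{ii'}:=f(g\sigma_i,g\sigma_{i'})X_{ii'}$. For uniformly random $g$,
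\begin{equation}
\E_g\Tr\{(X^g)^{2q}\}\leq C_{\ell,q}\,D\,\|X\|^{2q}.
\end{equation}
\end{lemma}

\begin{proof}
For $s=(s_1,\ldots,s_{2q})\in(\VV^\ell)^{2q}$, let $F(s):=\E_g\prod_{j=1}^{2q}f(gs_j,gs_{j+1})$, with indices taken cyclically. Then
\begin{equation}\label{eq:walk}
\E_g\Tr\{(X^g)^{2q}\}=\sum_{i_1,\ldots,i_{2q}}F(\sigma_{i_1},\ldots,\sigma_{i_{2q}})\Tr\{X_{i_1i_2}\cdots X_{i_{2q}i_1}\}.
\end{equation}
Regard $s$ as a list of $N:=2q\ell$ vectors $s^1,\ldots,s^N$, with space of relations
\begin{equation}
\ker s:=\Big\{\lambda\in\mathbb F_2^N:\ \sum_\alpha\lambda_\alpha s^\alpha=0\Big\}.
\end{equation}
Two lists with the same relations are carried to one another by an element of $\mathrm{GL}(\VV)$. Hence $F(s)=\widetilde F(\ker s)$ for a function $\widetilde F$ from the subspaces of $\mathbb F_2^N$ to $[0,1]$. M\"obius inversion on the lattice of these subspaces gives
\begin{equation}
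F(s)=\sum_{H\leq\mathbb F_2^N}c_H\,\mathbf 1[H\subseteq\ker s],\qquad\sum_H|c_H|\leq C_{\ell,q},
\end{equation}
where the bound depends only on $N$.

Let $\lambda^1,\ldots,\lambda^e$ be a basis of $H$, and let $\chi_1,\ldots,\chi_e$ be independent uniform characters of $\VV$. Then
\begin{equation}
\mathbf 1[H\subseteq\ker s]=\E_\chi\prod_{b=1}^e\prod_{\alpha=1}^N\chi_b(s^\alpha)^{\lambda^b_\alpha}.
\end{equation}
For fixed characters, the product has the form $\prod_{j=1}^{2q}u_j(s_j)$, with functions $u_j$ taking values $\pm1$. Its contribution to \eqref{eq:walk} is $\Tr\{U_1XU_2X\cdots U_{2q}X\}$, where $U_j$ multiplies block $i$ by $u_j(\sigma_i)$. The $U_j$ are unitary, so this trace has modulus at most $D\|X\|^{2q}$. Summing over $H$ proves the lemma.
\end{proof}

\subsection{Proof of the coding theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A zero-error code is pairwise discernible, and its orthogonal outputs have packing number equal to its size. This proves ``$\leq$'' in \eqref{eq:main}. The statements about pairwise discernible cells follow from \eqref{eq:main}, since enlarging $\mc Y$ cannot decrease $A$.

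For the reverse inequality, fix $m$, $\mc J$, and $\mc Y$. Let $\Pi_y$ be the support projector of $\rho^{\mc J}_y$, acting on a space $\mc H$ of dimension $d$, and let $A$ be the packing number. We may assume $A>1$. Fix $0<R<\log A$ and an integer $k\geq3$. For large $n$, Lemma~\ref{lem:block} provides $\varepsilon,c,L,M,\mc C$, and a list system that we denote by $(F_J,\Delta_J)_J$.

We call $m$ consecutive cells a \emph{slot}, and $n$ consecutive slots a \emph{block}. The memory consists of $k$ blocks, each holding a word of $\mc C$. Below, $n$ tends to infinity while $m,R,k,\varepsilon,c,L$ stay fixed.

\emph{Step 1: syndromes.} Identify $\mc C$ with a subset of the field $\mathbb F_M$. Let $\VV:=\mathbb F_M^2$, viewed as a vector space over $\mathbb F_2$, and let $\varphi(a):=(a,a^3)$. This is a standard Sidon set \cite{Lin69}: every element of $\VV$ equals $\varphi(a)+\varphi(b)$ for at most one unordered pair of distinct $a,b$. Indeed, $a^3+b^3=(a+b)^3+ab(a+b)$, so the sum determines both $a+b\neq0$ and $ab$.

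We will choose $g_0,\ldots,g_{k-1}\in\mathrm{GL}(\VV)$ and define the syndromes $s_j:\mc C^j\to\VV$ by
\begin{equation}\label{eq:syndrome}
s_0:=0,\qquad s_{j+1}(u,a):=g_js_j(u)+\varphi(a).
\end{equation}
The code will be a level set of $s_k$.

\emph{Step 2: tests.} Choose $r$ such that any two distinct words of $\mc Y$ can be perfectly distinguished from $r$ repetitions, and fix a distinguishing procedure for each pair. An \emph{elementary test} consists of such a pair and a set of $r$ slots of a block. The reader runs the procedure on those slots and keeps its binary outcome. Put $b_0:=4L^{2k}$. A \emph{test} $\tau$ is a family of at most $b_0$ elementary tests on disjoint sets of slots. The set $\mc T$ of tests has size polynomial in $n$.

To \emph{read a block with $\tau$}, the reader performs its elementary tests and runs $\mc J$ separately on every other slot. For each tested slot the reader prepares a fixed state on a copy of $\mc H$. These procedures use separate memory registers, so they can be interleaved while the cells are called in their given order. If the block holds $a$, the result is a classical outcome $o$, with some probability $\pi_\tau(o|a)$, together with a state $\omega_{\tau,a}$ on $\mc H^{\otimes n}$. At most $b_0r\leq\varepsilon n$ slots are tested, and so
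\begin{equation}\label{eq:ballsupp}
\supp\omega_{\tau,a}\subseteq\ran\Ball_{\varepsilon n}(a)\subseteq\sum_{J:\,a\in\Delta_J}F_J.
\end{equation}

We say that $\tau$ \emph{separates} $a$ and $b$ if no outcome has positive probability under both. Any collection of at most $b_0$ pairs of distinct words of $\mc C$ is separated by a single test. To see this, treat the pairs in turn. A pair $a,b$ differs in more than $\varepsilon n-b_0r\geq|\mc Y|^2r$ slots not yet used. In $r$ of them $(a_i,b_i)$ takes the same value $(y,y')$, and we place the elementary test for $y,y'$ there.

For $\Sigma\subseteq\VV$ with $|\Sigma|\leq2L^k$, we say that $\tau$ \emph{serves} $\Sigma$ if it separates all distinct $a,b\in\mc C$ with
\begin{equation}
\varphi(a)+\varphi(b)\in\Sigma+\Sigma.
\end{equation}
By the Sidon property there are at most $|\Sigma|^2\leq b_0$ such pairs. We can therefore fix, for every such $\Sigma$, a test $\tau(\Sigma)$ that serves it. A test that serves $\Sigma$ also serves its subsets.

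\emph{Step 3: the invariant.} After $j$ blocks the reader holds a quantum system and a classical record $\xi$ of the tests used and their outcomes. The number of records is polynomial in $n$. Let $\rho_{u,\xi}$ be the unnormalized quantum state for the record $\xi$ when these blocks hold $u\in\mc C^j$. Put $\eta_j:=2^{-cn/3^j}$. We maintain the following statement.

\begin{quote}
For every record $\xi$, the supports of the $\rho_{u,\xi}$ have a list system $(E_i,\Lambda_i)_i$ with list size at most $L^j$, dimension at most $d^{jn}$, and defect at most $\eta_j$, such that
\begin{equation}\label{eq:inv}
u\in\Lambda_i,\quad u'\in\Lambda_{i'},\quad u\neq u',\quad s_j(u)=s_j(u')\quad\Longrightarrow\quad E_i\perp E_{i'}.
\end{equation}
\end{quote}

As the subspaces are non-zero, the conclusion of \eqref{eq:inv} forces $i\neq i'$. For $j=0$ the statement holds with a one-dimensional system. Suppose that it holds for some $j<k$. We omit $\xi$ from the notation for the list system and its Gram operator $G=W^\dag W$.

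\emph{Step 4: the choice of $g_j$.} For $g\in\mathrm{GL}(\VV)$, put $\Sigma_i:=\{gs_j(u):u\in\Lambda_i\}$. For $\tau\in\mc T$, define the Hermitian block operator $X^\tau$ by
\begin{equation}
X^\tau_{ii'}:=\mathbf 1[\tau(\Sigma_i\cup\Sigma_{i'})=\tau]\,(G-I)_{ii'}.
\end{equation}
Lemma~\ref{lem:relabel} applies with $X=G-I$ and $\ell=L^k$. The label of $i$ enumerates $s_j(\Lambda_i)$, with repetitions if needed. Fix $q$ with $qc/3^k>k\log d$. For large $n$,
\begin{equation}
\E_g\sum_{\xi,\tau}\Tr\{(X^\tau)^{2q}\}\leq n^{O(1)}d^{kn}\eta_j^{2q}\leq\eta_j^q.
\end{equation}
Hence there is a single $g=g_j$ such that
\begin{equation}\label{eq:small}
\|X^\tau\|\leq\eta_j^{1/2}\qquad\text{for all records $\xi$ and all tests $\tau$}.
\end{equation}
In particular, the syndrome $s_{j+1}$ does not depend on the record.

\emph{Step 5: the measurement that selects the test.} Let $\nu_i\in[|\mc T|]$ be the number of tests that serve $\Sigma_i$. Define
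\begin{equation}
G^\tau:=X^\tau+\bigoplus_i\frac{\mathbf 1[\tau\text{ serves }\Sigma_i]}{\nu_i}\,I_{E_i}.
\end{equation}
Then $\sum_\tau G^\tau=G$. For all $i,i'$, equal or not,
\begin{equation}\label{eq:serve}
G^\tau_{ii'}\neq0\quad\Longrightarrow\quad\tau\text{ serves }\Sigma_i\cup\Sigma_{i'}.
\end{equation}
Thus $G^\tau$ is supported on the indices in $\mc I_\tau:=\{i:\tau\text{ serves }\Sigma_i\}$. On those indices it is bounded below by $1/|\mc T|-\eta_j^{1/2}>0$, by \eqref{eq:small}. Hence $G^\tau\geq0$.

Splitting a Gram operator into positive parts defines a measurement, as in \cite{CJW04,DGL26}. Explicitly, let
\begin{equation}
K_\tau:=(G^\tau)^{1/2}G^{-1}W^\dag.
\end{equation}
The sum $\sum_\tau K_\tau^\dag K_\tau=WG^{-1}W^\dag$ projects onto $\sum_iE_i$, which contains the support of every $\rho_{u,\xi}$. Adding one outcome that never occurs therefore makes $\{K_\tau\}_\tau$ a quantum instrument. The reader applies it, obtains $\tau$, and reads block $j+1$ with $\tau$.

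For $|\phi\rangle\in E_i$ and $|\phi'\rangle\in E_{i'}$, we have
\begin{equation}\label{eq:newgram}
\langle\phi|K_\tau^\dag K_\tau|\phi'\rangle=\langle\phi|G^\tau_{ii'}|\phi'\rangle.
\end{equation}
So $K_\tau$ annihilates $E_i$ if $i\notin\mc I_\tau$, and $\sqrt{\nu_i}K_\tau$ is isometric on $E_i$ if $i\in\mc I_\tau$. Under these isometries, the Gram operator of the spaces $E'_i:=K_\tau E_i$, $i\in\mc I_\tau$, has off-diagonal blocks $\sqrt{\nu_i\nu_{i'}}X^\tau_{ii'}$. Its distance from the identity is at most $|\mc T|\eta_j^{1/2}$.

\emph{Step 6: the invariant is preserved.} For the new record $(\xi,\tau,o)$ and the contents $(u,a)$, the state is
\begin{equation}
\pi_\tau(o|a)\ K_\tau\rho_{u,\xi}K_\tau^\dag\otimes\omega_{\tau,a}.
\end{equation}
Take the subspaces $E'_i\otimes F_J$, $i\in\mc I_\tau$, with the lists
\begin{equation}
\Lambda_{i,J}:=\Lambda_i\times\{a\in\Delta_J:\pi_\tau(o|a)>0\},
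\end{equation}
and delete those whose list is empty. By \eqref{eq:ballsupp}, this is a list system for the new supports. Its list size is at most $L^{j+1}$ and its dimension is at most $d^{(j+1)n}$. Its Gram operator is a compression of a tensor product, so for large $n$ its defect is at most
\begin{equation}
(1+|\mc T|\eta_j^{1/2})(1+2^{-cn})-1\leq\eta_j^{1/3}=\eta_{j+1}.
\end{equation}

To check \eqref{eq:inv}, let $(u,a)\in\Lambda_{i,J}$ and $(u',b)\in\Lambda_{i',J'}$ be distinct and have equal syndromes. By \eqref{eq:syndrome},
\begin{equation}
\varphi(a)+\varphi(b)=g_js_j(u)+g_js_j(u').
\end{equation}
There are two cases.
\begin{enumerate}
\item If $a=b$, then $u\neq u'$ and $s_j(u)=s_j(u')$. The induction hypothesis gives $i\neq i'$ and $G_{ii'}=0$, so $G^\tau_{ii'}=0$.
\item If $a\neq b$, then $\tau$ does not separate $a$ and $b$, because $o$ is possible under both. Since $\varphi(a)+\varphi(b)\in\Sigma_i+\Sigma_{i'}$, the test $\tau$ does not serve $\Sigma_i\cup\Sigma_{i'}$. Then $G^\tau_{ii'}=0$ by \eqref{eq:serve}.
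\end{enumerate}
In both cases \eqref{eq:newgram} gives $E'_i\perp E'_{i'}$, and hence $E'_i\otimes F_J\perp E'_{i'}\otimes F_{J'}$. This completes the induction.

\emph{Step 7: the code.} Take a largest level set of $s_k$. By \eqref{eq:cover} and \eqref{eq:inv}, any two of its words give orthogonal states for every record. It is therefore a zero-error code. Its length is $knm$ and its size is at least $|\mc C|^k/|\VV|\geq2^{-k}M^{k-2}$. Consequently,
\begin{equation}
\mc Z(\mc S)\geq\frac{(k-2)\lfloor nR\rfloor-k}{knm}.
\end{equation}
Letting $n\to\infty$, then $k\to\infty$, and then $R\to\log A$ proves the theorem.
\end{proof}

\section{Single-letter formula for switched memory cells}\label{sec:switched}

We now identify cells for which the regularization in Theorem~\ref{thm:main} is unnecessary.

\begin{definition}[Switched memory cell]
A cell is switched, with modes $z$, if $\mc H_{B'}=\bigoplus_z\mc H_z$ and
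\begin{equation}
\mc N^x(\rho)=\sum_z\mc N^{x,z}(P_z\rho P_z),
\end{equation}
where $P_z$ projects onto $\mc H_z$ and each $\mc N^{x,z}$ is a channel with input space $\mc H_z$. The mode $z$ has gain at most $\lambda$ if there is a channel $\mc P^z$ such that
\begin{equation}\label{eq:gain}
\Q\big(\mc N^{x,z}(\rho)\big\Vert\mc P^z(\sigma)\big)\geq\lambda^{-1}\Q(\rho\Vert\sigma)
\end{equation}
for all $x$, all reference systems $R$, and all $\rho,\sigma\geq0$ on $\mc H_R\otimes\mc H_z$.
\end{definition}

The following converse compares the cell with a channel that stores nothing, in the manner of \cite{DW19,WBHK20}.

\begin{proposition}\label{prop:converse}
If every mode of a switched cell $\mc S$ has gain at most $\lambda$, then $\mc Z(\mc S)\leq\log\lambda$.
\end{proposition}

\begin{proof}
Let $\mc P(\sigma):=\sum_z\mc P^z(P_z\sigma P_z)$. With any reference system present,
\begin{align}
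\Q(\mc N^x(\rho)\Vert\mc P(\sigma))
&\geq\sum_z\Q\big(\mc N^{x,z}(P_z\rho P_z)\big\Vert\mc P^z(P_z\sigma P_z)\big)\\
&\geq\lambda^{-1}\sum_z\Q(P_z\rho P_z\Vert P_z\sigma P_z)\\
&\geq\lambda^{-1}\Q(\rho\Vert\sigma).
\end{align}
The first inequality is \eqref{eq:dp} for discarding $z$, the second is \eqref{eq:gain}, and the third is \eqref{eq:dp} for measuring $z$.

Consider a zero-error code $\mc C$ of length $m$ with strategy $\mc J$. Let $\sigma$ be the output of $\mc J$ when every call is answered by $\mc P$. Applying the above bound at each call, and \eqref{eq:dp} between calls, gives $\Q(\rho^{\mc J}_w\Vert\sigma)\geq\lambda^{-m}$ for all $w$. The supports for $w\in\mc C$ are orthogonal, so these numbers sum to at most one. Hence $|\mc C|\leq\lambda^m$.
\end{proof}

A mode is \emph{environment-parametrized} \cite{DW19} if $\mc N^{x,z}(\cdot)=\mc F^z(\cdot\otimes\theta^{x,z})$ for states $\theta^{x,z}$ and a channel $\mc F^z$ independent of $x$. It is \emph{environment-seizable} \cite{WBHK20} if, in addition, some strategy with one call to that mode outputs $\theta^{x,z}$ for every $x$. The jointly covariant cells of \cite{DW19} are examples, with their Choi states as environment states.

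\begin{theorem}\label{thm:switched}
Let $\mc S$ be a pairwise discernible switched cell whose modes are environment-seizable, with environment states $\theta^{x,z}$. Then
\begin{equation}\label{eq:single}
\mc Z(\mc S)=\max_z\log A\big(\{\theta^{x,z}\}_{x\in\mc X}\big).
\end{equation}
\end{theorem}

\begin{proof}
Achievability follows from Theorem~\ref{thm:main}, with $m=1$, $\mc Y=\mc X$, and the strategy that outputs $\theta^{x,z}$. For the converse, let $A_z$ be the packing number for the mode $z$, and let $\hat\theta^z$ attain the maximum in \eqref{eq:packing}. Put $\mc P^z(\cdot):=\mc F^z(\cdot\otimes\hat\theta^z)$. Data processing and multiplicativity give
\begin{equation}
\Q\big(\mc N^{x,z}(\rho)\big\Vert\mc P^z(\sigma)\big)\geq\Q(\rho\Vert\sigma)\,\Q(\theta^{x,z}\Vert\hat\theta^z)\geq A_z^{-1}\Q(\rho\Vert\sigma).
\end{equation}
So the mode $z$ has gain at most $A_z$, and Proposition~\ref{prop:converse} applies.
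\end{proof}

Taking every $\mc H_z$ to be one dimensional gives the following.

\begin{corollary}\label{cor:cq}
Let $\mc N^x(\rho)=\sum_z\langle z|\rho|z\rangle\,\theta^{x,z}$ be a jointly classical--quantum cell. Suppose that for all $x\neq x'$ there is a probe $z$, which may depend on the pair, for which $\theta^{x,z}$ and $\theta^{x',z}$ are orthogonal. Then $\mc Z(\mc S)$ is given by \eqref{eq:single}. If the outputs are classical, with probabilities $W(y|x,z)$, then
\begin{equation}\label{eq:shannon}
\mc Z(\mc S)=\max_z\max_p\min_y\ \log\frac1{\sum_{x:\,W(y|x,z)>0}p(x)}.
\end{equation}
\end{corollary}

For fixed $z$, the expression in \eqref{eq:shannon} is the one in Shannon's feedback theorem \cite{Sha56}.

\section{Examples of zero-error reading capacities}\label{sec:examples}

\subsection{A classical memory cell}

Let $\mc X=[K]$ with $K\geq4$. The probe $z=0$ returns a uniformly random two-element subset of $[K]$ containing $x$. A probe $z\in[K]$ returns the bit $\mathbf 1[x=z]$. Call this cell $\mc S_K$.

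\begin{proposition}
$\mc Z(\mc S_K)=\log K-1$ and $\mc Z_{\mathrm{na}}(\mc S_K)=1$.
\end{proposition}

\begin{proof}
The probe $z=x$ separates $x$ from every other letter. The packing number is $K/2$ for $z=0$, as seen by taking $p$ and $\sigma$ uniform in \eqref{eq:packing}. It is $2$ for the other probes. Corollary~\ref{cor:cq} gives the first claim.

Given a non-adaptive zero-error code of length $m$, fix a probe sequence that has positive probability. The codewords must have disjoint output distributions for this sequence. The probe $0$ separates no pair of letters, so distinct codewords return distinct bit strings on the other positions. There are thus at most $2^m$ codewords. The letters $1,2$ with the probe $1$ attain this number.
\end{proof}

The gap is specific to zero error, since adaptivity does not change the ordinary capacity of a jointly classical--quantum cell \cite{SHW26}.

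\subsection{Unitary memory cells}

Unitary cells were the first to be studied \cite{BRV00}. They are pairwise discernible once letters defining the same channel are identified. Hence \eqref{eq:oneletter} gives
\begin{equation}\label{eq:minent}
\mc Z(\mc S)\geq-\log\Big\|\sum_xp(x)\,U_x\psi_{RB'}U_x^\dag\Big\|
\end{equation}
for every finite unitary cell $\{U_x\}_x$, every distribution $p$, and every pure probe $\psi_{RB'}$. No two of the output states need be orthogonal.

\begin{theorem}\label{thm:unitary}
Let $\mc S$ consist of unitaries $\{U_x\}_{x\in\mc X}$ on $\mathbb C^d$ that form either a projective representation of a finite group or a finite unitary one-design. Then
\begin{equation}
\mc Z(\mc S)=C(\mc S)=\log\dim\spn\{U_x\}_x.
\end{equation}
For a one-design this value is $2\log d$.
\end{theorem}

\begin{proof}
Let $D:=\dim\spn\{U_x\}_x$. For the converse, purify a strategy with $m$ calls. Its final vector is multilinear in the $m$ unitaries, so all final vectors lie in one space of dimension at most $D^m$. A code with $M$ words then has average success probability at most $D^m/M$. This gives $C(\mc S)\leq\log D$.

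For a one-design, averaging over $x$ is the completely depolarizing channel. With a maximally entangled probe, the average state in \eqref{eq:minent} is $I/d^2$. Thus $\mc Z(\mc S)\geq2\log d\geq\log D$.

For a group, let $d_\mu$ be the dimensions of the inequivalent irreducible representations that occur, so that $D=\sum_\mu d_\mu^2$. Use the standard probe $|\psi\rangle=\sum_\mu(d_\mu/\sqrt D)|\Phi_\mu\rangle$ \cite{CDPS04}, where $|\Phi_\mu\rangle$ is maximally entangled between one copy of the representation $\mu$ and a reference. By Schur orthogonality, the group average of $\psi$ is $1/D$ times a projector. Now \eqref{eq:minent} gives $\mc Z(\mc S)\geq\log D$.
\end{proof}

\subsection{A binary memory cell with almost maximal adaptive advantage}

Let $|\psi_0\rangle,|\psi_1\rangle$ be qubit states with $\langle\psi_0|\psi_1\rangle=\beta\in(0,1)$. The cell $\mc B_\beta$ has alphabet $\{0,1\}$ and two modes, each with a qubit input.
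\begin{itemize}
\item The \emph{emit} mode discards its input and outputs $\psi_x$.
\item The \emph{check} mode measures $\{\psi_x,\psi_x^\perp\}$. It outputs $|x\rangle\langle x|$ on the first outcome and $I/2$ on the second.
\end{itemize}
The cell of \cite{HHLW10,DW19} is the case $|\psi_0\rangle=|0\rangle$, $|\psi_1\rangle=|+\rangle$.

\begin{theorem}\label{thm:binary}
For all $\beta\in(0,1)$, we have $\mc Z_{\mathrm{na}}(\mc B_\beta)=0$ and
\begin{equation}\label{eq:binary}
\max\Big\{\frac12,\ \log\frac2{1+\beta}\Big\}\leq\mc Z(\mc B_\beta)\leq\max\Big\{\log(1+\beta),\ \log\frac2{1+\beta}\Big\}.
\end{equation}
In particular, $\mc Z(\mc B_\beta)=1-\log(1+\beta)$ for $0<\beta\leq\sqrt2-1$.
\end{theorem}

\begin{proof}
Feeding the output of the emit mode into the check mode reveals $x$ in two calls \cite{HHLW10}. The cell is thus pairwise discernible, and its capacity is at least $1/2$. Let $|e_\pm\rangle$ be the unit vectors proportional to $|\psi_0\rangle\pm|\psi_1\rangle$. Then
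\begin{equation}\label{eq:sum}
\psi_0+\psi_1=(1+\beta)e_++(1-\beta)e_-.
\end{equation}
Taking $p$ uniform and $\sigma=e_+$ in \eqref{eq:packing} shows that $A(\{\psi_0,\psi_1\})=2/(1+\beta)$. Theorem~\ref{thm:main} now gives the lower bound.

The emit mode has gain at most $2/(1+\beta)$, as in the proof of Theorem~\ref{thm:switched}. For the check mode, denoted $\mc N^{x,\mathrm c}$, let $\mc P$ be the measurement channel with POVM
\begin{equation}
\Omega_b:=\frac{\psi_b+\beta e_-}{1+\beta},\qquad b\in\{0,1\}.
\end{equation}
These operators sum to $I$ by \eqref{eq:sum}. Let $\mc R^x$ measure $\{\psi_x,\psi_x^\perp\}$ and output $x$ or $1-x$, respectively. We have $(1+\beta)\Omega_x\geq\psi_x$ and $(1+\beta)\Omega_{1-x}=\psi_x^\perp+\beta e_+\geq\psi_x^\perp$. Therefore $(1+\beta)\mc P-\mc R^x$ is completely positive, and so is $2\mc N^{x,\mathrm c}-\mc R^x$. Together with \eqref{eq:dp}, these facts give
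\begin{equation}
\Q\big(\mc N^{x,\mathrm c}(\rho)\big\Vert\mc P(\sigma)\big)\geq\frac{\Q(\mc R^x(\rho)\Vert\mc R^x(\sigma))}{1+\beta}\geq\frac{\Q(\rho\Vert\sigma)}{1+\beta}.
\end{equation}
The check mode has gain at most $1+\beta$, and Proposition~\ref{prop:converse} gives the upper bound.

For non-adaptive strategies we follow \cite{HHLW10,DW19}. Let $\mc K_{xx'}$ be the span of the products $K^\dag K'$ of Kraus operators of $\mc N^x$ and $\mc N^{x'}$. Since $\beta>0$, the space $\mc K_{01}$ contains the identity on the input space of the emit mode. On the input space of the check mode it contains
\begin{equation}
|\psi_0\rangle\langle\psi_1^\perp|,\qquad|\psi_0^\perp\rangle\langle\psi_1|,\qquad|\psi_0^\perp\rangle\langle\psi_1^\perp|.
\end{equation}
These span all $X$ with $\langle\psi_0|X|\psi_1\rangle=0$, including $\psi_0^\perp+\psi_1^\perp$, which is positive definite because $\beta<1$. Hence $\mc K_{01}$ and $\mc K_{10}=\mc K_{01}^\dag$ contain a positive definite operator. So do $\mc K_{00}$ and $\mc K_{11}$, which contain $I$.

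If two words $w,w'$ had orthogonal outputs on a non-adaptive input, every vector in the support of that input would have zero expectation for all operators in $I_R\otimes\bigotimes_i\mc K_{w_iw'_i}$. This space contains a positive definite operator, which is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that pairwise perfect discrimination and the semidefinite packing number together determine the zero-error reading capacity of every finite cell of finite-dimensional channels. For pairwise discernible cells with environment-seizable modes, the capacity is a maximum of finitely many semidefinite programs. We have also evaluated it for finite groups of unitaries, for finite one-designs, and for the binary cells $\mc B_\beta$ with $\beta\leq\sqrt2-1$.

Several questions remain. The formula \eqref{eq:main} is regularized, and we have not given an algorithm that evaluates it for general cells. Our measurements are not claimed to be efficient. For the original cell of \cite{HHLW10,DW19}, which has $\beta=1/\sqrt2$, Theorem~\ref{thm:binary} gives only $1/2\leq\mc Z\leq\log(1+1/\sqrt2)<0.772$. Finally, for a jointly classical--quantum cell that is not pairwise discernible, it would be interesting to express \eqref{eq:main} through single-letter packing quantities and the capacities of the graph of indiscernible pairs.

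\end{document}
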